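# A short proof of the spectral theorem for the preconditioned triangular splitting of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For complex symmetric linear systems with positive definite real part and positive semi-definite imaginary part, we give a short, self-contained proof of the theorem of Huang, Xu and Cui (Calcolo, 2019) on the spectrum of the preconditioned triangular splitting (PTS) preconditioned matrix. Apart from $n$ eigenvalues equal to one, each eigenvalue is a ratio of two $2\times2$ determinants. Writing this ratio as a decreasing function plus an increasing one gives a single enclosure, which implies all three sets of known bounds. Writing it as one plus a product of two tangents shows that, for a nonzero imaginary part, the quasi-optimal parameters come from bisecting an angle. We obtain the resulting clustering radius exactly, and thereby correct its printed value. The same reduction yields the convergence theorems for the PTS and minimum residual PTS (MRPTS) iteration methods, with one hypothesis corrected in each. Examples show that all three printed formulas need correction.

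**Keywords** Complex symmetric linear systems · Preconditioned triangular splitting · Eigenvalue bounds · Quasi-optimal parameters · Minimum residual technique

**Mathematics Subject Classification** 65F08 · 65F10 · 65F50

## 1 Introduction

This paper concerns the linear system

$$(W+iT)x=b, \tag{1}$$

in which $W\in\mathbb R^{n\times n}$ is symmetric positive definite, $T\in\mathbb R^{n\times n}$ is symmetric positive semi-definite and $b\in\mathbb C^n$. Discretized Helmholtz equations and damped vibration problems are typical sources of such systems [2,3].

Many splitting methods for (1) need only solves with real positive definite matrices. Among them are the modified Hermitian and skew-Hermitian splitting method of Bai et al. [2] and the scale-splitting method of Hezari et al. [4]. Salkuyeh and Siahkolaei [7] extended the latter to a two-parameter two-step (TTSCSP) method and found parameters that minimize a bound on its convergence factor.

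Another approach, taken by Axelsson and Kucherov [1], is to put $x=u+iv$, $b=p+iq$ and work with the real system

$$\mathcal A\begin{pmatrix}u\\ v\end{pmatrix}\equiv\begin{pmatrix}W&-T\\ T&W\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}p\\ q\end{pmatrix}. \tag{2}$$

For (2), Hezari et al. [3] studied a preconditioned overrelaxation method. Huang et al. [5] then introduced the PTS iteration method, the associated preconditioner and the MRPTS iteration method.

We take Theorem 3.1 of [5] as the main theorem of that paper. It determines the eigenvalues of the PTS-preconditioned matrix, bounds them in three cases and gives quasi-optimal parameters. Its proof computes two derivatives, and subdivides the cases according to which of the two parameters is larger. The minimization is imported from [7, Theorem 2], where it is done by comparing graphs and solving a quadratic equation. The underlying one-parameter problem is also solved in [3, Lemma 2.4], by a case analysis. These are the closest earlier proofs that we know of.

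The proof given here uses no derivative, no comparison of the parameters and no quadratic equation. Its only outside ingredient is the spectral theorem for real symmetric matrices. It rests on two ways of writing an eigenvalue:

$$\lambda=g(\mu)+h(\mu)=1+\tan(\theta-\varphi)\tan(\theta-\psi).$$

Here $\mu=\tan\theta$ is an eigenvalue of $W^{-1}T$, the function $g$ decreases, the function $h$ increases, and the angles $\varphi,\psi$ encode the parameters. The first expression gives the bounds, and the second gives the parameters.

The tools themselves are not new. Simultaneous diagonalization is standard for these methods; see, e.g., [9]. The factorization of $\lambda-1$ into two rational factors is in [7]. The monotonicity of $g$ and $h$ is used separately in some subcases of [5]. Representing the eigenvalues of a definite pair by angles is classical, see Stewart [8], and Li and Ma [6] precondition (1) by a rotation through an angle. Our contribution is the short argument assembled from these tools, together with the single enclosure and the corrections that it produces.

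Section 2 recalls the PTS iteration method. Section 3 contains the main theorem and its complete proof. Section 4 applies the same reduction to the two convergence theorems of [5], and Section 5 gives examples concerning the printed formulas. Section 6 closes the paper.

Throughout, $W$ and $T$ are as in (1), and $\alpha,\beta>0$. The eigenvalues of $S=W^{-1/2}TW^{-1/2}$ are

$$0\le\mu_{\min}=\mu_1\le\dots\le\mu_n=\mu_{\max}.$$

We write $\|\cdot\|_2$ for the Euclidean norm and $\kappa(\cdot)$ for the corresponding condition number.

## 2 The PTS iteration method and the PTS preconditioner

Following [5], replace (2) by the equivalent system $\bar{\mathcal A}z=\bar b$, where $z=(u;v)$, $\bar b=(\alpha p+q;\,q-\beta p)$ and

$$\bar{\mathcal A}=\begin{pmatrix}\alpha I&I\\-\beta I&I\end{pmatrix}\mathcal A=\begin{pmatrix}\alpha W+T&W-\alpha T\\ T-\beta W&W+\beta T\end{pmatrix}.$$

The PTS preconditioner is the block lower triangular part of this matrix,

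$$\mathcal P=\begin{pmatrix}\alpha W+T&0\\ T-\beta W&W+\beta T\end{pmatrix},$$

and $\mathcal P^{-1}\bar{\mathcal A}$ is the PTS-preconditioned matrix.

**The PTS and MRPTS iteration methods** (see [5]) Starting from $z^{(0)}\in\mathbb R^{2n}$, set

$$r^{(k)}=\bar b-\bar{\mathcal A}z^{(k)},\qquad z^{(k+1)}=z^{(k)}+\omega_k\mathcal P^{-1}r^{(k)},\qquad k=0,1,\dots$$

The PTS method takes $\omega_k=1$. The MRPTS method takes the real $\omega_k$ that minimizes $\|r^{(k+1)}\|_2$, and stops if $r^{(k)}=0$.

## 3 Spectral analysis of the PTS-preconditioned matrix

For $\mu\ge0$ define

$$g(\mu)=\frac{\alpha+\beta}{(\alpha+\mu)(1+\beta\mu)},\qquad h(\mu)=\mu^2g(\mu),$$

and let

$$\sigma(\alpha,\beta)=\max_j\left|\frac{\alpha\mu_j-1}{\alpha+\mu_j}\right|\cdot\max_j\left|\frac{\mu_j-\beta}{1+\beta\mu_j}\right|.$$

As in [7], parameters that minimize $\sigma$ are called quasi-optimal.

**Theorem 3.1** *Let $W$ be symmetric positive definite, $T$ symmetric positive semi-definite and $\alpha,\beta>0$.*

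*(i) The eigenvalues of $\mathcal P^{-1}\bar{\mathcal A}$ are $1$, repeated $n$ times, and the positive numbers*

$$\lambda_j=\frac{(\alpha+\beta)(1+\mu_j^2)}{(\alpha+\mu_j)(1+\beta\mu_j)},\qquad 1\le j\le n. \tag{3}$$

*(ii) For every $j$,*

$$g(\mu_{\max})+h(\mu_{\min})\le\lambda_j\le g(\mu_{\min})+h(\mu_{\max}). \tag{4}$$

*In particular:*

- *(a) if $\mu_{\max}\le1$, then $2h(\mu_{\min})\le\lambda_j\le2g(\mu_{\min})$;*
- *(b) if $\mu_{\min}\ge1$, then $2g(\mu_{\max})\le\lambda_j\le2h(\mu_{\max})$;*
- *(c) in every case, $2\min\{g(\mu_{\max}),h(\mu_{\min})\}\le\lambda_j\le2\max\{g(\mu_{\min}),h(\mu_{\max})\}$.*

*(iii) Every eigenvalue $\lambda$ satisfies $|\lambda-1|\le\sigma(\alpha,\beta)$. If $T\ne0$, then $\sigma$ is minimized by*

$$\alpha^*=\frac{s_1s_n+1-\mu_{\min}\mu_{\max}}{\mu_{\min}+\mu_{\max}},\qquad \beta^*=\frac{s_1s_n-1+\mu_{\min}\mu_{\max}}{\mu_{\min}+\mu_{\max}}, \tag{5}$$

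*where $s_j=\sqrt{1+\mu_j^2}$. For these parameters,*

$$\max_\lambda|\lambda-1|=\sigma(\alpha^*,\beta^*)=\left(\frac{\mu_{\max}s_1-\mu_{\min}s_n}{s_1+s_n}\right)^2. \tag{6}$$

*Proof* (i) Let $X=W^{-1/2}V$, where $V$ is orthogonal and $V^TSV=\operatorname{diag}(\mu_j)$. Then $X^TWX=I$ and $X^TTX=\operatorname{diag}(\mu_j)$. Let $Z$ be $\operatorname{diag}(X,X)$ with its columns taken in the order $1,n+1,2,n+2,\dots$. Then $Z^T\bar{\mathcal A}Z$ and $Z^T\mathcal PZ$ are block diagonal, with blocks

$$A_j=\begin{pmatrix}\alpha&1\\-\beta&1\end{pmatrix}\begin{pmatrix}1&-\mu_j\\ \mu_j&1\end{pmatrix}=\begin{pmatrix}\alpha+\mu_j&1-\alpha\mu_j\\ \mu_j-\beta&1+\beta\mu_j\end{pmatrix},\qquad P_j=\begin{pmatrix}\alpha+\mu_j&0\\ \mu_j-\beta&1+\beta\mu_j\end{pmatrix}. \tag{7}$$

Hence $\mathcal P^{-1}\bar{\mathcal A}$ is similar to the direct sum of the matrices $P_j^{-1}A_j$. Since $A_j$ and $P_j$ have the same first column, one eigenvalue of $P_j^{-1}A_j$ is $1$. The other is therefore $\det A_j/\det P_j$, which is (3).

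(ii) We have $\lambda_j=g(\mu_j)+h(\mu_j)$, where $g$ decreases and

$$h(\mu)=(\alpha+\beta)\cdot\frac{\mu}{\alpha+\mu}\cdot\frac{\mu}{1+\beta\mu}$$

increases. This proves (4), and hence (c). If $\mu_{\max}\le1$, then $g(\mu_{\max})\ge g(1)=h(1)\ge h(\mu_{\max})$, and (4) gives (a). If $\mu_{\min}\ge1$, then $h(\mu_{\min})\ge h(1)=g(1)\ge g(\mu_{\min})$, and (4) gives (b).

(iii) Write $\mu_j=\tan\theta_j$, $\alpha=\cot\varphi$ and $\beta=\tan\psi$, with $\theta_j\in[0,\frac\pi2)$ and $\varphi,\psi\in(0,\frac\pi2)$. By (7) and the subtraction formula for the tangent,

$$\lambda_j-1=\frac{\det A_j-\det P_j}{\det P_j}=\frac{\alpha\mu_j-1}{\alpha+\mu_j}\cdot\frac{\mu_j-\beta}{1+\beta\mu_j}=\tan(\theta_j-\varphi)\tan(\theta_j-\psi). \tag{8}$$

Thus $|\lambda-1|\le\sigma$. Let $\bar\theta=(\theta_1+\theta_n)/2$ and $\delta=(\theta_n-\theta_1)/2$. Since $\max_j|\theta_j-\varphi|=\delta+|\varphi-\bar\theta|<\frac\pi2$, and likewise for $\psi$,

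$$\sigma(\alpha,\beta)=\tan\bigl(\delta+|\varphi-\bar\theta|\bigr)\tan\bigl(\delta+|\psi-\bar\theta|\bigr).$$

This is least at $\varphi=\psi=\bar\theta$, an admissible choice because $T\neq0$ gives $\bar\theta>0$. There $\sigma=\tan^2\delta=\lambda_1-1$ by (8). Finally, substituting $\cos\theta_j=1/s_j$ and $\sin\theta_j=\mu_j/s_j$ in the half-angle formulas

$$\cot\bar\theta=\frac{1+\cos(\theta_1+\theta_n)}{\sin(\theta_1+\theta_n)},\qquad \tan\bar\theta=\frac{1-\cos(\theta_1+\theta_n)}{\sin(\theta_1+\theta_n)},\qquad \tan\delta=\frac{\sin\theta_n-\sin\theta_1}{\cos\theta_n+\cos\theta_1}$$

gives (5) and (6). $\square$

The next three remarks match this statement with Theorem 3.1 of [5].

**Remark 3.1** In our notation, the bounds for $\lambda_j$ in [5] are as follows.

| Case | Lower bound | Upper bound |
|---|---|---|
| $\mu_{\max}\le1$ | $\min\{\lambda_n,2h(\mu_{\min})\}$ | $\max\{\lambda_1,2g(\mu_{\min})\}$ |
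| $\mu_{\min}\ge1$ | $\min\{2g(\mu_{\max}),\lambda_1\}$ | $\max\{\lambda_n,2h(\mu_{\max})\}$ |
| $\mu_k\le1\le\mu_{k+1}$ | $\min\{\lambda_k,2h(\mu_{\min}),2g(\mu_{\max}),\lambda_{k+1}\}$ | $\max\{\lambda_1,2g(\mu_{\min}),\lambda_n,2h(\mu_{\max})\}$ |

These are (a), (b) and (c) with further entries in the minima and maxima. Further entries cannot narrow an interval, so all three rows follow from (4).

**Remark 3.2** The formulas (5) are those of [5, (15)], and they are undefined when $T=0$. The function $\sigma$ is the one minimized in [7, Theorem 2], which is the result invoked in [5]. In [5, (23)] it is displayed with a single maximum sign, but it must be read as a product of two maxima. Indeed, the maximum of the product is $\max_j|\lambda_j-1|$, and (5) need not minimize that quantity. For $n=2$ and $0<\mu_1<\mu_2$, it vanishes at $\alpha=1/\mu_1$, $\beta=\mu_2$ by (8), whereas (6) is positive.

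**Remark 3.3** The bound [5, (16)] has the denominator $\mu_{\max}s_1+\mu_{\max}s_n$ where (6) has $s_1+s_n$. It therefore equals (6) divided by $\mu_{\max}^2$. If $\mu_{\max}\le1$ or $\mu_{\min}=\mu_{\max}$, it follows from (6). In every other case it is false, because (6) is an equality. So Theorem 3.1 implies the printed bound whenever that bound is true, and gives the best possible replacement otherwise.

## 4 Convergence properties of the PTS and MRPTS iteration methods

This section is not needed for Theorem 3.1. It shows that the blocks (7) also give Theorems 2.1 and 4.1 of [5], once one hypothesis in each is corrected.

**Theorem 4.1** *Let $W$ be symmetric positive definite, $T$ symmetric positive semi-definite and $\alpha,\beta>0$. The PTS iteration method converges from every initial vector if and only if*

$$(\alpha-\beta)(\mu_j^2-1)<2(1+\alpha\beta)\mu_j,\qquad1\le j\le n. \tag{9}$$

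*For $T\ne0$, this holds whenever $\beta<\alpha$ and $\beta>\frac12(\mu_{\max}-1/\mu_{\max})$.*

*Proof* The iteration matrix is $I-\mathcal P^{-1}\bar{\mathcal A}$, with eigenvalues $0$ and $1-\lambda_j$. Since $\lambda_j>0$, convergence means that $\lambda_j<2$ for all $j$. Clearing the denominator in (3) turns this into (9).

Under the last two conditions, the convex function $\mu^2-2\beta\mu-1$ is negative at $0$ and at $\mu_{\max}$, hence at every $\mu_j$. Therefore

$$(\alpha-\beta)(\mu_j^2-1)<2(\alpha-\beta)\beta\mu_j\le2(1+\alpha\beta)\mu_j.\qquad\square$$

**Remark 4.1** The sufficient condition is that of [7, Theorem 3], without its additional lower bound on $\alpha$. In [5, Theorem 2.1] the lower bound on $\beta$ is quoted with the opposite sign; see Example 5.2.

**Theorem 4.2** *Let $W$ be symmetric positive definite, $T$ symmetric positive semi-definite and $\alpha,\beta>0$. Put*

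$$c_j=\frac{\alpha\mu_j-1}{1+\beta\mu_j},\qquad d_j=\frac{\mu_j-\beta}{\alpha+\mu_j},\qquad \Phi=\sqrt{\kappa(W)}\,\max_j|c_j|\sqrt{1+d_j^2}.$$

*The MRPTS residuals satisfy $\|r^{(k+1)}\|_2\le\Phi\|r^{(k)}\|_2$. Moreover, $\Phi<1$, so that the method converges, if for some $\vartheta\in[0,\frac\pi2)$*

$$1-\eta<\alpha\mu_{\min},\qquad\alpha\mu_{\max}<1+\eta,\qquad\text{where }\ \eta=\frac{(1+\beta\mu_{\min})\cos\vartheta}{\sqrt{\kappa(W)}}, \tag{10}$$

*and*

$$\mu_{\max}-(\alpha+\mu_{\max})\tan\vartheta\le\beta\le\mu_{\min}+(\alpha+\mu_{\min})\tan\vartheta. \tag{11}$$

*Proof* Comparison with the step $\omega_k=1$ gives $\|r^{(k+1)}\|_2\le\|I-\bar{\mathcal A}\mathcal P^{-1}\|_2\|r^{(k)}\|_2$. By (7), the matrix $Z^T(I-\bar{\mathcal A}\mathcal P^{-1})Z^{-T}$ is block diagonal, with blocks

$$(P_j-A_j)P_j^{-1}=c_j\begin{pmatrix}-d_j&1\\0&0\end{pmatrix} \tag{12}$$

of norm $|c_j|\sqrt{1+d_j^2}$. Since $\kappa(Z)=\sqrt{\kappa(W)}$, the residual estimate follows.

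Condition (10) gives $|\alpha\mu_j-1|<\eta$, so $\sqrt{\kappa(W)}\,|c_j|<\cos\vartheta$. The numbers $d_j=1-(\alpha+\beta)/(\alpha+\mu_j)$ are nondecreasing in $j$, and (11) says that $d_1\ge-\tan\vartheta$ and $d_n\le\tan\vartheta$. Hence $\sqrt{1+d_j^2}\le1/\cos\vartheta$, and $\Phi<1$. $\square$

**Remark 4.2** This is the argument of [5], with (12) replacing its auxiliary lemma and block inversion. The printed condition [5, (34)] has $\mu_{\min}$ in place of the first $\mu_{\max}$ in (11), and Example 5.3 shows that it is then insufficient. We read it as a condition for some angle, as its proof does. It cannot hold for all angles in $[0,\frac\pi2]$, since at $\frac\pi2$ it requires $1<\alpha\mu_{\min}\le\alpha\mu_{\max}<1$.

## 5 Numerical examples

All values in this section are exact.

**Example 5.1** Let $W=I_2$ and $T=\operatorname{diag}(0,\sqrt3)$. Then $\bar\theta=\delta=\pi/6$, so $\alpha^*=\sqrt3$ and $\beta^*=1/\sqrt3$. Formula (3) gives $\lambda_1=\lambda_2=4/3$. The distance from $1$ is $1/3$, in agreement with (6), while the bound [5, (16)] is $1/9$.

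**Example 5.2** Let $n=1$, $W=1$, $T=2$, $\alpha=10$ and $\beta=1/10$. The conditions printed in [5, Theorem 2.1] are $0<\beta<\alpha$, $\alpha>-3/4$ and $\beta>-3/4$, and they hold. However, $\lambda_1=505/144>2$, so the PTS iteration method is not convergent.

**Example 5.3** Let $W=I_2$, $T=\operatorname{diag}(1/21,1)$ and $\alpha=\beta=1/21$. With the angle $0$, condition [5, (34)] reads $0<\alpha<2+1/441$ and $\beta=1/21$, so it holds. Here $c_2=-10/11$ and $d_2=10/11$. Choose $z^{(0)}$ so that $r^{(0)}=(0,11,0,-3)^T$. By (12),

$$\bar{\mathcal A}\mathcal P^{-1}r^{(0)}=(0,-9/11,0,-3)^T,$$

which is orthogonal to $r^{(0)}$. Thus $\omega_0=0$, and the MRPTS iteration method never leaves $z^{(0)}$.

## 6 Concluding remarks

For $W$ positive definite and $T$ positive semi-definite, the spectral theorem for the PTS-preconditioned matrix follows from one $2\times2$ determinant ratio. Its three sets of bounds come from the single inequality (4). For $T\ne0$, the quasi-optimal parameters are the cotangent and tangent of the angle midway between $\arctan\mu_{\min}$ and $\arctan\mu_{\max}$. The same blocks give the convergence theorems of the PTS and MRPTS iteration methods in corrected form. We have not treated the results of [5] on limiting parameters, eigenvectors, minimal polynomials or the inexact iteration.
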